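\documentclass[11pt]{article}

\usepackage[top=25mm,bottom=30mm,left=30mm,right=30mm]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\one{\mathbf{1}}
\def\EC{\mathcal{E}}
\def\Real{\mathbb{R}}
\def\trans{\top}
\def\Uinf{\Upsilon_{\infty}}

\title{A Sharp Threshold for Finding Optimal Partitions \\ by Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral clustering replaces a graph by a set of points built from its bottom $k$ eigenvectors, and then groups the points.
We determine when the points suffice to recover a $k$-way partition of minimum conductance with no node misplaced.
Let $\Upsilon$ be the ratio of the eigenvalue $\lambda_{k+1}$ to the largest conductance of a cluster.
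Let $\Uinf$ be its ratio to the largest fraction of weight that a single node sends out of its cluster,
and let $N$ be the total volume divided by the minimum degree.
We show that the threshold is $\Uinf = \frac14 \log_2 (N/\Upsilon)$, and that the constant $\frac14$ is sharp.
Above the threshold, a deterministic polynomial-time grouping algorithm returns an optimal partition,
whatever the number and the sizes of the clusters.
Below it, every grouping algorithm fails on some graph, even if it is given almost all of the eigenvectors.
The main tool is a structure theorem that holds at every node and needs only a constant ratio $\lambda_{k+1}/\lambda_k$.
We also show that the embedding is nearly a separable factorization once $\Upsilon \gg \log N$,
and that an enclosing ellipsoid finds a representative of every cluster once $\Upsilon \gg \sqrt{k} \log N$.
\end{abstract}

\section{Introduction} \label{Sec: intro}

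The similarities in a collection of data can be recorded as the edge weights of a graph.
Clustering the data then means dividing the nodes into groups that little weight leaves.
Spectral clustering \cite{Shi00, Ng02} is a standard method for this task.
Its embedding stage maps the nodes to points of $\Real^k$ by means of the bottom $k$ eigenvectors of the Laplacian.
Its grouping stage sets the edges aside and partitions the points.

The worst-case theory of the method is stated in terms of conductance.
The conductance of a cluster is the fraction of its edge weight that leaves it,
and a $k$-way partition is optimal if its largest conductance $\phi$ is as small as possible.
A graph is well-clustered if the gap $\Upsilon = \lambda_{k+1}/\phi$ is large,
where $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue of the normalized Laplacian.
Peng et al.\ \cite{Pen17} proved a structure theorem for such graphs: the embedded nodes are close, in mean square, to $k$ centers.
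This theorem and its successors \cite{Kol16, Sin16, Miz21, Mac22} imply that most of the nodes can be grouped correctly.

Mizutani \cite{Miz18} asked when the output is exactly an optimal partition.
He viewed the grouping stage as a separable nonnegative matrix factorization (NMF) problem,
and designed an algorithm, ELLI, that selects one node per cluster with an enclosing ellipsoid.
He proved that ELLI returns an optimal partition if $\Upsilon$ exceeds a threshold.
For a graph with $n$ nodes of comparable degrees, the threshold is at least of order $n$.
It is so large because the error at a single node is bounded by a norm of the whole error matrix.
He left open whether the range could be improved.

We study this question for all grouping algorithms at once.
Conductance is an average over a cluster, whereas exact recovery concerns each node, so a second parameter is needed.
Let $\psi$ be the largest fraction of its weight that any one node sends out of its cluster, and put
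\[
 \Uinf = \frac{\lambda_{k+1}}{\psi}
 \quad \mbox{and} \quad
 N = \frac{\mbox{sum of the degrees}}{\mbox{minimum degree}}.
\]
We call $\Uinf$ the \emph{nodewise gap}. For a regular graph, $N = n$.
Write $\Upsilon = N^{\theta}$ and $\Uinf = c \log_2 N$, with fixed $0 < \theta < 1$ and $c > 0$.
Our answer is that, for large $N$,
\begin{center}
\emph{spectral clustering can always find an optimal partition if $\theta + 4c > 1$,\\ and it cannot if $\theta + 4c < 1$.}
\end{center}
Neither $k$ nor the sizes of the clusters enter the criterion.

\subsection{Our Contributions} \label{Subsec: contributions}

\begin{itemize}
 \item We give a grouping algorithm, called HEAT, that returns an optimal partition whenever
       $\Uinf \ge (\frac14 + \eta)\log_2^+(N/\Upsilon) + C$ (Theorem \ref{Theo: upper}).
       Here $\eta > 0$ is arbitrary and $C$ depends only on $\eta$.
       The closest earlier guarantee that we know of \cite{Boe21}
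       needs a nodewise gap of order at least $k \log n$, and more if the clusters are unbalanced.

 \item We show that $\frac14$ cannot be lowered (Theorem \ref{Theo: lower}).
       Below the threshold, two nodes that every optimal partition separates can have the same degree and the same embedding.
       This defeats $k$-means, ELLI and every other grouping method, regardless of running time.

 \item We prove a pointwise structure theorem (Theorem \ref{Theo: structure}).
       If $\lambda_{k+1}/\lambda_k$ exceeds a constant,
       then the bottom $k$ eigenpairs describe the random walk from \emph{every} node, in total variation,
       after time $(\frac14 + \eta)\ln N/\lambda_{k+1}$.
       This constant is also sharp.

 \item We extend the range in which the separable NMF viewpoint is valid (Theorem \ref{Theo: nmf}).
       With no nodewise assumption, every embedded node is close to the simplex spanned by $k$ of them once $\Upsilon \gg \log N$.
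       After a change of scaling, the ellipsoid of ELLI finds such nodes once $\Upsilon \gg \sqrt{k}\log N$.
\end{itemize}

Section \ref{Sec: preliminaries} fixes the terminology.
Section \ref{Sec: algorithm} describes HEAT, states the main results and compares them with earlier work.
Section \ref{Sec: analysis} analyzes the algorithm, and Section \ref{Sec: lower} proves the lower bound.
Section \ref{Sec: nmf} treats separable NMFs and the ellipsoid.

\medskip \noindent
{\it Notation.}
For $x \in \Real^k$, we write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell_1$ norm.
The $i$th unit vector is $e_i$.
The indicator function of a set $A$ is $\one_A$, and $A \triangle B$ is the symmetric difference.
We put $\log_2^+ x = \max\{\log_2 x, 0\}$.

\section{Preliminaries} \label{Sec: preliminaries}

\subsection{Graphs and Laplacians}

A graph $G$ consists of a set $V$ of $n$ nodes and a symmetric weight function $w : V \times V \to [0,\infty)$.
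Loops are allowed, and every degree $d_u = \sum_v w(u,v)$ is assumed to be positive.
The volume of $S \subset V$ is $\mu(S) = \sum_{u \in S} d_u$.
We put $\pi_u = d_u/\mu(V)$, so that $N = 1/\min_u \pi_u \ge n$.

For functions on $V$, the inner product $\langle \cdot,\cdot \rangle$ and the norms $\|\cdot\|_p$
are taken with respect to the probability measure $\pi$.
The symbol $\|\cdot\|_p$ also denotes the induced operator norm. Clearly,
\begin{equation} \label{Eq: sup}
 \|f\|_p \le \|f\|_\infty \le N^{1/p}\|f\|_p .
\end{equation}

Let $W$ be the adjacency matrix and $D$ the degree matrix.
We work with $L = I - D^{-1}W$, which is self-adjoint and is similar to the normalized Laplacian $I - D^{-1/2}WD^{-1/2}$.
Its quadratic form is
\[
 \EC(f) = \langle f, Lf \rangle = \frac{1}{2\mu(V)} \sum_{u,v} w(u,v)\,(f(u)-f(v))^2 .
\]
Let $0 = \lambda_1 \le \cdots \le \lambda_n$ be its eigenvalues and $f_1, \ldots, f_n$ orthonormal eigenvectors.
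We assume throughout that $2 \le k < n$ and $\lambda_{k+1} > 0$.
The orthogonal projection onto the span of $f_1, \ldots, f_k$ is denoted by $\Pi$.

The \emph{heat operator} $H_t = e^{-tL}$ is a stochastic matrix and a contraction for each norm $\|\cdot\|_p$.
The number $H_t\one_A(u)$ is the probability that the continuous-time random walk started at $u$ lies in $A$ at time $t$.
Since $1 - e^{-x} \le x$,
\begin{equation} \label{Eq: heat energy}
 \frac12 \sum_{u,v} \pi_u H_t(u,v)\,(f(u)-f(v))^2 = \langle f, (I-H_t)f \rangle \le t\,\EC(f).
\end{equation}
The \emph{truncated heat operator} $K_t = H_t\Pi$ depends only on the bottom $k$ eigenpairs:
\[
 K_t f = \sum_{i=1}^k e^{-t\lambda_i}\langle f, f_i \rangle f_i .
\]
Inequality (\ref{Eq: sup}) with $p = 2$ gives
\begin{equation} \label{Eq: elementary}
 \|H_t - K_t\|_\infty \le \sqrt{N}\, e^{-\lambda_{k+1}t}.
\end{equation}

\subsection{Conductance}

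The conductance of a nonempty set $S$ is
\[
 \phi(S) = \frac{w(S, V\setminus S)}{\mu(S)} = \frac{\EC(\one_S)}{\pi(S)}.
\]
For a partition $\Gamma = \{S_1, \ldots, S_k\}$ of $V$ into nonempty clusters, define
\[
 \phi = \max_i \phi(S_i), \qquad
 \psi = \max_i \max_{u \in S_i} \frac{w(u, V \setminus S_i)}{d_u}, \qquad
 \Upsilon = \frac{\lambda_{k+1}}{\phi}, \qquad
 \Uinf = \frac{\lambda_{k+1}}{\psi}.
\]
Both gaps are infinite if $\phi = 0$.
Since $\phi \le \psi \le N\phi$, we have $\Upsilon/N \le \Uinf \le \Upsilon$.
The partition is \emph{optimal} if it minimizes $\phi$ among $k$-way partitions.
In that case $\Upsilon$ is the gap used in \cite{Pen17, Miz18}.
A constant nodewise gap already forces optimality.

\begin{prop} \label{Prop: optimal}
 If $\Uinf > 6$, then $\Gamma$ is optimal.
 Moreover, each cluster $S_i$ with $\phi(S_i) = \phi$ belongs to every optimal partition.
\end{prop}

Similar statements for other cut objectives appear in \cite{Lin20, Boe21}. The proof is in the Appendix.

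Let $Q$ be the orthogonal projection onto the span of $\one_{S_1}, \ldots, \one_{S_k}$, and put
\[
 \epsilon = \sqrt{2/\Upsilon}.
\]
We use the following known form of the mean-square structure theorem; see Section 2 of \cite{Sin16}.
It relies on the standard fact that two orthogonal projections $P_1, P_2$ of equal rank satisfy
\begin{equation} \label{Eq: angles}
 \|P_1 - P_2\|_2 = \|(I-P_1)P_2\|_2 = \|(I-P_2)P_1\|_2 .
\end{equation}

\begin{lemm} \label{Lemm: L2}
 We have $\lambda_k \le 2\phi$ and $\|\Pi - Q\|_2 \le \epsilon$.
\end{lemm}
\begin{proof}
 If $g = \sum_i a_i \one_{S_i}$, then $(a_i-a_j)^2 \le 2a_i^2 + 2a_j^2$ gives $\EC(g) \le 2\phi\|g\|_2^2$.
 The first claim follows from the min-max principle.
 The second follows from $\lambda_{k+1}\|(I-\Pi)g\|_2^2 \le \EC(g)$ and (\ref{Eq: angles}).
\end{proof}

\subsection{Spectral Clustering Algorithm}

We use the spectral embedding map
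\[
 F(u) = (f_1(u), \ldots, f_k(u))^\trans \in \Real^k .
\]
Up to a common factor, this is the embedding of Shi and Malik \cite{Shi00}.
The embeddings in \cite{Ng02} and \cite{Miz18} are $F(u)/|F(u)|$ and $\sqrt{\pi_u}\,F(u)$.

By a \emph{spectral clustering algorithm} we mean any procedure that receives the map $F$, the degrees and the eigenvalues,
and returns a $k$-way partition without consulting the edges again.
It may be randomized, and its running time is not restricted.
The definition covers every choice of scaling and every method of grouping.

\section{Algorithm and Analysis Results} \label{Sec: algorithm}

\subsection{Outline of HEAT}

A random walk leaves its current cluster at rate at most $\psi$.
Up to time $\ln 2/\psi$, it is therefore more likely than not to be in the cluster where it started.
During this period, each cluster $S$ is recovered from $H_t\one_S$ by thresholding at $\frac12$.
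The grouping stage does not know $H_t$. It knows $K_t$, which is a good substitute only when $t$ is large.
We need a time that is late enough for the substitution and early enough for the thresholding.

By (\ref{Eq: elementary}), the substitution is valid after time $\frac12\ln N/\lambda_{k+1}$.
The next theorem shows that half of this time suffices when there is a gap between $\lambda_k$ and $\lambda_{k+1}$.
No partition appears in its statement.

\begin{theo}[Pointwise structure theorem] \label{Theo: structure}
 Let $0 < \eta \le 1$ and $p = 8/\eta$.
 There is a constant $C_0$, depending only on $\eta$, with the following property.
 If $\lambda_{k+1} \ge C_0\lambda_k$, then for all $t \ge 0$,
 \begin{equation} \label{Eq: Lp}
  \|H_t - K_t\|_p \le C_0\, e^{-(4-\eta)\lambda_{k+1}t/p}.
 \end{equation}
 Consequently, for every function $f$ and every node $u$,
 \begin{equation} \label{Eq: pointwise}
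  |H_tf(u) - K_tf(u)| \le C_0 \bigl(N e^{-(4-\eta)\lambda_{k+1}t}\bigr)^{1/p}\, \|f\|_p .
 \end{equation}
\end{theo}

A suitable time thus exists if $\frac14\ln N/\lambda_{k+1} < \ln 2/\psi$, that is, if $\Uinf > \frac14\log_2 N$.
When $\Upsilon$ is large, $\one_S$ starts out close to the range of $\Pi$, and this improves $N$ to $N/\Upsilon$.

At such a time $T$, each cluster is a fixed point of the map $A \mapsto \{u : K_T\one_A(u) > \frac12\}$.
We will see that it attracts all nearby sets, so it is enough to locate one cluster roughly.
HEAT does so by taking a small ball around a representative node.
It then iterates the map until the cluster is exact, projects the cluster out, and continues.
Because each cluster is exact before it is removed, errors do not accumulate, and the guarantee does not depend on $k$.

\subsection{Description of the Algorithm}

Algorithm \ref{Alg: HEAT} has two parameters, a time $T$ and a radius $\rho$. For a given $\eta$, we take
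\begin{equation} \label{Eq: parameters}
 T = \frac{\ln N + b}{(4-\eta)\lambda_{k+1}}
 \quad \mbox{and} \quad
 \rho = \frac{\delta^2}{256},
 \quad \mbox{where} \quad
 \frac12 + 2\delta = 2^{-1/(1+\eta)} .
\end{equation}
The constant $b$ depends only on $\eta$ and is fixed in Section \ref{Subsec: proof of upper}.

\begin{algorithm}
 \caption{HEAT: Grouping by the truncated heat operator}
 \label{Alg: HEAT}
 \smallskip
 Input: the degrees, the eigenvalues $\lambda_1, \ldots, \lambda_{k+1}$ and the map $F$. \\
 Output: $\{A_1, \ldots, A_k\}$.
 \begin{enumerate}[1.]
  \item[] Perform the following steps for $r = 0, \ldots, k-1$.
  \item Let $R = V \setminus (A_1 \cup \cdots \cup A_r)$.
        For each node $u$, let $F'(u)$ be the projection of $F(u)$ onto the orthogonal complement
        of the vectors $\sum_{v \in A_j}\pi_v F(v)$, $j = 1, \ldots, r$.
  \item For $u \in R$, let $B_u = \{v \in R : |F'(v) - F'(u)| \le \rho\,|F'(u)|\}$.
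        Choose $u \in R$ that maximizes $\pi(B_u)\,|F'(u)|^2$, and set $A = B_u$.
  \item Repeat $\lceil \log_2 N\rceil$ times: replace $A$ by $\{v \in V : K_T\one_A(v) > \frac12\}$.
        Then set $A_{r+1} = A$.
 \end{enumerate}
\end{algorithm}

The Gram matrix of the points $F'(u)$ changes by a rank-one matrix in each round,
so Steps 1 and 2 take $O(n^2k)$ arithmetic operations in total.
Step 3 takes $O(nk^2\log N)$ in total.
As in \cite{Miz18}, we regard the eigenpairs as exactly known.

\subsection{Results of Performance Analysis}

The next two theorems are our main results.

\begin{theo} \label{Theo: upper}
 For every $0 < \eta \le 1$, there are constants $b$ and $C$, depending only on $\eta$, such that the following holds.
 If a $k$-way partition $\Gamma$ of a graph satisfies
 \begin{equation} \label{Eq: hypothesis}
  \Uinf \ge \Bigl(\frac14 + \eta\Bigr)\log_2^+\frac{N}{\Upsilon} + C,
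 \end{equation}
 then $\Gamma$ is optimal and HEAT returns $\Gamma$.
\end{theo}

\begin{theo} \label{Theo: lower}
 Fix $0 < \eta < \frac14$ and $0 \le \theta < 1$.
 For all large $n$ and all $2 \le k \le n/2$ with $n-k$ even,
 there is a regular weighted graph on $n$ nodes that has an optimal $k$-way partition with
 \[
  \Upsilon \ge n^{\theta}
  \quad \mbox{and} \quad
  \Uinf \ge \Bigl(\frac14 - \eta\Bigr)(1-\theta)\log_2 n,
 \]
 and that has two nodes $u,v$ with the following properties.
 \begin{enumerate}[{\normalfont (a)}]
  \item Every optimal $k$-way partition separates $u$ and $v$.
  \item $f_i(u) = f_i(v)$ for all $i \le n - 2n/\ln n$. In particular, $F(u) = F(v)$.
 \end{enumerate}
 On this graph or on the graph obtained by exchanging $u$ and $v$,
 any given spectral clustering algorithm returns a nonoptimal partition with probability at least $\frac12$.
\end{theo}

In Theorem \ref{Theo: lower} we have $N = n$ and $(1-\theta)\log_2 n \ge \log_2^+(N/\Upsilon)$, so the two theorems match.

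The two extreme cases of (\ref{Eq: hypothesis}) are worth noting.
If nothing is known about $\Upsilon$, the condition $\Uinf \ge (\frac14+\eta)\log_2 N + C$ suffices.
If nothing is known about $\Uinf$, the condition $\Upsilon \ge CN$ suffices, because $\Uinf \ge \Upsilon/N$.
The second case is a guarantee of the kind proved for ELLI.
Theorem \ref{Theo: lower} shows that no spectral clustering algorithm achieves it under a condition $\Upsilon \ge n^\theta$ with $\theta < 1$.
Thus, for fixed $k$, the exponent of $n$ in the range of \cite{Miz18} cannot be brought below one,
while a logarithmic nodewise gap removes the need for a large $\Upsilon$ altogether.

\subsection{Related Work}

Peng et al.\ \cite{Pen17} showed that grouping by $k$-means approximates an optimal partition if $\Upsilon = \Omega(k^3)$.
The analysis was sharpened in \cite{Kol16}, and the requirement was reduced to $\Omega(k)$ in \cite{Miz21}.
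Macgregor and Sun \cite{Mac22} need only a constant gap when the clusters are almost balanced.
Sinop \cite{Sin16} gave a different grouping algorithm, for the edge expansion version of the problem,
that finds every cluster up to relative error $O(\Upsilon^{-1/2})$ under a constant gap.
These results bound the number or the volume of misplaced nodes.
They give exactness only when the bound falls below the size of one node.

ELLI \cite{Miz18} is exact if $\Upsilon > 4k/(\theta_0\alpha)^2$.
Here $\alpha^2$ is the minimum over the clusters of the largest degree divided by the volume.
The parameter $\theta_0 < \frac12$ vanishes if the two largest degrees in some cluster are equal.
Boedihardjo et al.\ \cite{Boe21} were, to our knowledge, the first to obtain exactness from a logarithmic nodewise gap.
They use the unnormalized Laplacian and the ratio cut.
Their entrywise eigenvector bound requires a gap of order at least $(n/\min_i|S_i|)\ln n$.
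Theorem \ref{Theo: upper} has no such factor, and it has the optimal constant.
Ling and Strohmer \cite{Lin20} showed that a semidefinite program on the whole graph
minimizes the ratio cut or the normalized cut under a constant nodewise gap.
Theorem \ref{Theo: lower} shows that the embedding alone cannot recover the clusters under such a gap.
Guattery and Miller \cite{Gua98} gave early examples in which spectral methods cut badly.
For random graphs, sharp recovery thresholds follow from entrywise eigenvector bounds \cite{Abb20},
whose proofs use the independence of the edges.

Several of our ingredients are borrowed.
Steps 1 and 2 follow the successive projection algorithm \cite{Gil14} and Sinop's procedure for finding one cluster \cite{Sin16}.
Step 3 is the graph Merriman--Bence--Osher scheme with a truncated eigenbasis \cite{Mer13}.
The constant $4$ in Theorem \ref{Theo: structure} comes from the Stroock--Varopoulos inequality \cite{Var85}.
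Decay in $L^p$ for a single cluster, that is, for $k=1$, is studied in \cite{Cat10}.
What is new in our proof is a commutator estimate that preserves the constant in the presence of any number of small eigenvalues.
The formula that we use to turn an almost idempotent operator into a projection is standard; see, for example, \cite{Kit24}.

\section{Analysis of the Algorithm} \label{Sec: analysis}

\subsection{Proof of Theorem \ref{Theo: structure}}

Inequality (\ref{Eq: pointwise}) follows from (\ref{Eq: Lp}) and (\ref{Eq: sup}), so we prove (\ref{Eq: Lp}).
Dividing $L$ and $\EC$ by $\lambda_{k+1}$ only changes the unit of time.
We may therefore assume that $\lambda_{k+1} = 1$ and $\lambda_k \le 1/\gamma$,
where $\gamma$ is a large constant depending on $\eta$. Put
\[
 t_1 = \frac{2p}{\eta}\ln 8, \qquad s = \sqrt{\gamma}, \qquad Z_t = H_t - H_{t+s}.
\]
We first estimate $Z_{t_1} = H_{t_1}(I - H_s)$, and then replace $H_s$ by $\Pi$.

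\medskip \noindent
{\it An interpolation bound.}
Let $0 \le t \le t_1$. The eigenvalues of $Z_t$ are $e^{-t\lambda_i}(1-e^{-s\lambda_i})$.
They are at most $\gamma^{-1/2}$ for $i \le k$ and at most $e^{-t}$ for $i > k$.
For large $\gamma$, we thus have $\|Z_t\|_2 \le e^{-t}$. Also $\|Z_t\|_\infty \le 2$.
The Riesz--Thorin theorem gives
\begin{equation} \label{Eq: half p}
 \|Z_t\|_{p/2} \le 2e^{-4t/p}.
\end{equation}
This is the rate that we want, but in the norm $\|\cdot\|_{p/2}$. We now transfer it to $\|\cdot\|_p$.

\medskip \noindent
{\it A differential inequality.}
Fix $f$ with $\|f\|_p = 1$. We may assume that $Z_0f \ne 0$, so that $Z_tf = H_tZ_0f$ is never zero. Put
\[
 g = |Z_tf|^{p/2} \quad \mbox{and} \quad y(t) = \|g\|_2^2 = \|Z_tf\|_p^p .
\]
For real $\alpha$ and $\beta$, the Cauchy--Schwarz inequality applied to $\int_\beta^\alpha |x|^{p/2-1}dx$ yields
\[
 (\alpha-\beta)\bigl(\alpha|\alpha|^{p-2} - \beta|\beta|^{p-2}\bigr)
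 \ge \frac{4(p-1)}{p^2}\bigl(|\alpha|^{p/2} - |\beta|^{p/2}\bigr)^2 .
\]
Summing over the edges gives the Stroock--Varopoulos inequality
\[
 y'(t) = -p\,\bigl\langle LZ_tf,\ |Z_tf|^{p-2}Z_tf\bigr\rangle \le -(4-4/p)\,\EC(g).
\]
Let $a = H_\gamma g$, a nonnegative function.
Since $e^{-\gamma\lambda_i} \ge 1/e$ for $i \le k$, we have $\|\Pi g\|_2^2 \le e\langle g,a\rangle$.
Since $\lambda_{k+1} = 1$, we have $\EC(g) \ge y - \|\Pi g\|_2^2$. Hence
\begin{equation} \label{Eq: ode}
 y' \le -(4-4/p)\bigl(y - e\langle g,a\rangle\bigr).
\end{equation}

\medskip \noindent
{\it A commutator estimate.}
Put $h = a^{2/p}$. Then
\[
 \langle g,a\rangle = \|h\,Z_tf\|_{p/2}^{p/2}
 \quad \mbox{and} \quad
 \|hf\|_{p/2} \le \|h\|_p \le y^{1/p}.
\]
We show that multiplication by $h$ nearly commutes with $H_\tau$ when $\tau$ is much smaller than $\gamma$. We have
\[
 \bigl(hH_\tau f - H_\tau(hf)\bigr)(u) = \sum_v H_\tau(u,v)\,(h(u)-h(v))\,f(v).
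\]
Apply Jensen's inequality and then the Cauchy--Schwarz inequality.
Using $\|f\|_p = 1$, the bound $|h(u)-h(v)|^p \le |a(u)-a(v)|^2$ and (\ref{Eq: heat energy}), we get
\[
 \|hH_\tau f - H_\tau(hf)\|_{p/2}^{p}
 \le \sum_{u,v}\pi_uH_\tau(u,v)\,|h(u)-h(v)|^p
 \le 2\tau\,\EC(a) \le \frac{\tau y}{\gamma}.
\]
The last step uses $\lambda e^{-2\gamma\lambda} \le 1/(2\gamma)$ for $\lambda \ge 0$.
We take $\tau = t$ and $\tau = t+s$, and apply (\ref{Eq: half p}) to $hf$.
For large $\gamma$ and all $t \le t_1$, this gives
\[
 \|h\,Z_tf\|_{p/2}
 \le \Bigl(2e^{-4t/p} + 2\Bigl(\frac{t_1+s}{\gamma}\Bigr)^{1/p}\Bigr)y^{1/p}
 \le 3e^{-4t/p}y^{1/p}.
\]
Therefore $\langle g,a\rangle \le 3^{p/2}e^{-2t}\sqrt{y}$.

Let $z = \sqrt{y}$. By (\ref{Eq: ode}),
\[
 \frac{d}{dt}\Bigl(e^{(2-2/p)t}z\Bigr) \le 2e\,3^{p/2}e^{-2t/p}.
\]
Since $z(0) \le 2^{p/2}$, integration yields $z(t_1) \le (1+pe)\,3^{p/2}e^{-(2-2/p)t_1}$.
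We raise this to the power $2/p$. As $3(1+pe)^{2/p} \le 7$ for $p \ge 8$, and $4/p = \eta/2$, we obtain
\begin{equation} \label{Eq: one step}
 \|H_{t_1}(I-H_s)\|_p \le 7e^{-(4-\eta/2)t_1/p}.
\end{equation}

\medskip \noindent
{\it Replacing $H_s$ by $\Pi$.}
Let $Y = H_s - H_s^2$. Then $\|Y\|_2 \le \max\{\gamma^{-1/2}, e^{-s}\}$ and $\|Y\|_\infty \le 2$.
By interpolation, $\|Y\|_p \to 0$ as $\gamma \to \infty$, uniformly over all graphs.
For large $\gamma$, the eigenvalues of $2H_s - I$ are positive for $i \le k$ and negative for $i > k$.
Since $(2H_s-I)^2 = I - 4Y$, it follows that
\[
 2\Pi - I = (2H_s - I)(I-4Y)^{-1/2}.
\]
The binomial series now shows that $\|\Pi - H_s\|_p \to 0$, again uniformly.
For large $\gamma$, we conclude that $\|I-\Pi\|_p \le 3$ and, by (\ref{Eq: one step}) and the choice of $t_1$,
\[
 \|H_{t_1}(I-\Pi)\|_p \le 8e^{-(4-\eta/2)t_1/p} = e^{-(4-\eta)t_1/p}.
\]
Finally, write $t = mt_1 + \tau$ with an integer $m \ge 0$ and $0 \le \tau < t_1$. Then
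\[
 H_t - K_t = H_\tau\bigl(H_{t_1}(I-\Pi)\bigr)^m(I-\Pi).
\]
This proves (\ref{Eq: Lp}) with $C_0 = \max\{\gamma, 3e^{4t_1/p}\}$. \qed

\subsection{Steps 1 and 2}

We measure errors separately in each cluster.
A set $A$ is \emph{$\beta$-close to $S_i$} if
\[
 \pi\bigl((A\triangle S_i)\cap S_j\bigr) \le \beta\,\pi(S_j) \quad \mbox{for every } j = 1, \ldots, k.
\]
Thus $A$ contains most of $S_i$ and only a small part of each other cluster, however small that cluster is.

\begin{lemm} \label{Lemm: seed}
 Let $\rho \le \frac14$ and $\epsilon \le \rho^2/4$.
 Suppose that $A_1, \ldots, A_r$ are distinct clusters of $\Gamma$, where $r < k$.
 Then the set $A$ chosen in Step 2 is $4\rho$-close to one of the remaining clusters.
\end{lemm}

\begin{proof}
 We may assume that $A_j = S_j$ for $j \le r$. Put $m = k-r$.
 Let $\mathcal{F}'$ consist of the functions in the range of $\Pi$ that are orthogonal to $\one_{S_1}, \ldots, \one_{S_r}$.
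 By Lemma \ref{Lemm: L2}, $\Pi$ is injective on the range of $Q$, so $\mathcal{F}'$ has dimension $m$.
 In suitable orthonormal coordinates, $F' = (f_1', \ldots, f_m')^\trans$ for an orthonormal basis $f'_1, \ldots, f_m'$ of $\mathcal{F}'$.

 Let $\Pi'$ be the orthogonal projection onto $\mathcal{F}'$, and $Q'$ the one onto the span of $\one_{S_{r+1}}, \ldots, \one_{S_k}$.
 For $f \in \mathcal{F}'$, we have $Q'f = Qf$ and $\|f - Qf\|_2 \le \epsilon\|f\|_2$. Hence (\ref{Eq: angles}) gives
 \begin{equation} \label{Eq: after projection}
  \|\Pi' - Q'\|_2 \le \epsilon .
 \end{equation}

 We first find a ball with a high score. Let $c_j$ be the $\pi$-weighted mean of $F'$ on $S_j$. Then
 \[
  \sum_{j>r}\sum_{v \in S_j}\pi_v|F'(v)-c_j|^2 \le \sum_{l=1}^m\|f_l'-Qf_l'\|_2^2 \le m\epsilon^2 .
 \]
 Choose $j > r$ whose inner sum is at most $\epsilon^2$, and put $x_v = \sqrt{\pi(S_j)}\,F'(v)$.
 Under $\pi$ conditioned on $S_j$, the vector $x_v$ has total variance at most $\epsilon^2$.
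 Its mean has length $\|\Pi'\one_{S_j}\|_2/\|\one_{S_j}\|_2 \ge 1-\epsilon$.
 Take $u \in S_j$ such that $x_u$ is within $\epsilon$ of the mean.
 Then $|x_u| \ge 1-2\epsilon$, and the mean of $|x_v-x_u|^2$ is at most $2\epsilon^2$.
 By Markov's inequality,
 \[
  \pi(B_u)|F'(u)|^2 \ge |x_u|^2 - \frac{2\epsilon^2}{\rho^2} \ge 1 - \frac98\rho^2 \ge (1-\rho)^2 .
 \]

 Now let $u$ be the node chosen in Step 2, let $A = B_u$, and put $\sigma = \sqrt{\pi(A)}\,|F'(u)| \ge 1-\rho$.
 Let $M_A$ denote multiplication by $\one_A$.
 The operator $\Pi'M_A$ has the same nonzero singular values as the map $f \mapsto \sum_{v \in A}\pi_vf(v)F'(v)$.
 By the definition of $B_u$, this map is within $\rho\sigma$ of the rank-one map
 $f \mapsto \langle f,\one_A\rangle F'(u)$, whose norm is $\sigma$.
 So the largest singular value of $\Pi'M_A$ is at least $(1-\rho)\sigma \ge (1-\rho)^2$.
 It is also at most $1$, and hence the second largest is at most $\rho\sigma \le \rho/(1-\rho)$.

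 Apart from zeros, the singular values of $Q'M_A$ are $\sqrt{a_j}$ for $j > r$, where $a_j = \pi(A\cap S_j)/\pi(S_j)$.
 By (\ref{Eq: after projection}), they differ from those of $\Pi'M_A$ by at most $\epsilon$.
 Thus one index $i > r$ has $\sqrt{a_i} \ge 1-2\rho$, and all other $j > r$ have $\sqrt{a_j} \le 2\rho$.
 Since $A \subset R$, it does not meet $S_1, \ldots, S_r$. Therefore $A$ is $4\rho$-close to $S_i$.
\end{proof}

\subsection{Step 3}

The next proposition gives a condition for exact recovery that does not involve $\psi$.
It allows some nodes to have many outgoing edges, provided that the walk from each node favors that node's own cluster.

\begin{prop} \label{Prop: recovery}
 Let $0 < \delta \le \frac14$ and $\rho = \delta^2/256$. Suppose that $\Gamma$ and $T$ satisfy
 \begin{enumerate}[{\normalfont (C1)}]
  \item $\epsilon \le \rho^2/4$;
  \item $\|H_T - K_T\|_\infty \le \delta/2$ and $e^{-\lambda_{k+1}T} \le \delta/16$;
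  \item $H_T\one_{S_j}(u) \ge \frac12+\delta$ for every $j$ and every $u \in S_j$.
 \end{enumerate}
 Then HEAT, run with the parameters $T$ and $\rho$, returns $\Gamma$.
\end{prop}

\begin{proof}
 Let $A$ be $\beta$-close to $S_i$, where $\beta \le 4\rho = (\delta/8)^2$, and let $A^+ = \{u : K_T\one_A(u) > \frac12\}$.
 We claim that $A^+$ is $(\beta/4)$-close to $S_i$.

 Fix $j$ and put $U = (A\triangle S_i)\cap S_j$. Let $u \in S_j$.
 On $S_j\setminus U$, the function $\one_A$ takes the constant value $\one_{S_i}(u)$. So (C2) and (C3) give
 \[
  |K_T\one_A(u) - \one_{S_i}(u)|
  \le \frac{\delta}{2} + H_T\one_{V\setminus S_j}(u) + H_T\one_U(u)
  \le \frac12 - \frac{\delta}{2} + H_T\one_U(u).
 \]
 If $u \in A^+\triangle S_i$, the left side is at least $\frac12$, and hence $H_T\one_U(u) \ge \delta/2$.
 In other words, a new error in $S_j$ can only be caused by old errors in the same cluster.

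 Since $\|Q\one_U\|_2^2 = \pi(U)^2/\pi(S_j) \le \beta\,\pi(U)$, Lemma \ref{Lemm: L2} gives
 \[
  \|H_T\one_U\|_2 \le \|\Pi\one_U\|_2 + e^{-\lambda_{k+1}T}\|\one_U\|_2
  \le \bigl(\sqrt{\beta} + \epsilon + e^{-\lambda_{k+1}T}\bigr)\sqrt{\pi(U)}
  \le \frac{\delta}{4}\sqrt{\pi(U)}.
 \]
 By Chebyshev's inequality, $\pi((A^+\triangle S_i)\cap S_j) \le \pi(U)/4$. This proves the claim.

 We now use induction on the round $r$.
 By Lemma \ref{Lemm: seed}, Step 2 produces a set that is $4\rho$-close to a new cluster $S_i$.
 By the claim, Step 3 ends with $\pi(A\triangle S_i) \le N^{-2} < \min_u\pi_u$. Hence $A = S_i$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: upper}} \label{Subsec: proof of upper}

The main task is to verify (C3). For a cluster $S$ of $\Gamma$, we have $L\one_S \le \psi\one_S$ at every node.
Hence $\frac{d}{dt}H_t\one_S = -H_tL\one_S \ge -\psi H_t\one_S$, and so
\begin{equation} \label{Eq: retention}
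 H_t\one_S(u) \ge e^{-\psi t} \quad \mbox{for } u \in S.
\end{equation}
This bound is enough when $\Upsilon$ is small.
When $\Upsilon$ is a power of $N$, we show that $H_t\one_S$ nearly stops changing well before time $T$.
Two lemmas are needed. Their constants depend only on $\eta$, and $p$ and $C_0$ are those of Theorem \ref{Theo: structure}.

\begin{lemm} \label{Lemm: indicator}
 If $\lambda_{k+1} \ge C_0\lambda_k$, then $\|(I-\Pi)\one_S\|_p \le C_1\Upsilon^{-1/p}$ for every cluster $S$.
\end{lemm}
\begin{proof}
 Let $\tau = 1/\lambda_{k+1}$ and $g = (I-H_\tau)\one_S$.
 The function $g$ has mean zero, is nonnegative on $S$, and is nonpositive elsewhere.
 By (\ref{Eq: heat energy}), $\|g\|_1 = 2\langle\one_S,g\rangle \le 2/\Upsilon$.
 Since $|g| \le 1$, we get $\|g\|_p \le (2/\Upsilon)^{1/p}$.
 Now apply (\ref{Eq: Lp}) to each term of the telescoping series
 $(I-\Pi)\one_S = \sum_{m \ge 0}(H_{m\tau}-K_{m\tau})g$.
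\end{proof}

\begin{lemm} \label{Lemm: slow}
 Suppose that $N \le \Upsilon^{4/\eta}$ and that $\Upsilon$ is finite and sufficiently large.
 Then, for $0 \le \lambda_{k+1}t \le \sqrt{\Upsilon}$,
 \[
  \|K_t - K_0\|_\infty \le C_2\,\frac{1+\lambda_{k+1}t}{\sqrt{\Upsilon}}.
 \]
\end{lemm}
\begin{proof}
 Fix a node $u$ and a function $f$ with $\|f\|_\infty \le 1$.
 Let $\varphi(x) = K_tf(u)$ at time $t = x\sqrt{\Upsilon}/\lambda_{k+1}$, and let $m = \lceil 4/\eta\rceil + 1$.
 By (\ref{Eq: sup}) and Lemma \ref{Lemm: L2}, for $x \ge 0$,
 \[
  |\varphi^{(m)}(x)| \le \sqrt{N}\bigl(2/\sqrt{\Upsilon}\bigr)^m \le 2^m\Upsilon^{-1/2}.
 \]
 So on $[0,m]$, the function $\varphi$ is within $O(\Upsilon^{-1/2})$ of its Taylor polynomial $q$ of degree $m-1$ at $0$.
 By (\ref{Eq: elementary}), $|\varphi(x)| \le 1 + \sqrt{N}e^{-\sqrt{\Upsilon}} \le 2$ for $x \ge 1$.
 Hence $|q| \le 3$ at the points $1, \ldots, m$.
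 By Lagrange interpolation, the coefficients of $q$ are bounded in terms of $m$.
 It follows that $|\varphi(x)-\varphi(0)| = O(x + \Upsilon^{-1/2})$ for $0 \le x \le 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: upper}]
 Take $\delta$, $\rho$ and $T$ as in (\ref{Eq: parameters}), and choose $b > 0$ so that
 \[
  C_0(1+C_1)e^{-b/p} \le \delta/4 \quad \mbox{and} \quad e^{-b/4} \le \delta/16 .
 \]
 Then take $C \ge b$ sufficiently large.
 As $\Upsilon \ge \Uinf \ge C$, condition (C1) holds, and $\Gamma$ is optimal by Proposition \ref{Prop: optimal}.
 Lemma \ref{Lemm: L2} gives $\lambda_{k+1} \ge C_0\lambda_k$.
 So (\ref{Eq: pointwise}) yields $\|H_T-K_T\|_\infty \le \delta/4$, and (C2) holds.

 It remains to check (C3), which is trivial if $\psi = 0$. Otherwise, put
 \[
  x = \begin{cases} N & \mbox{if } \Upsilon \le N^{\eta/4}, \\ \max\{1, N/\Upsilon\} & \mbox{if } \Upsilon > N^{\eta/4}, \end{cases}
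  \qquad \mbox{and} \qquad
  t_0 = \frac{\ln x + b}{(4-\eta)\lambda_{k+1}} \le T.
 \]
 In both cases, $\log_2^+(N/\Upsilon) \ge (1-\eta/4)\log_2 x$.
 Since $(4-\eta)(\frac14+\eta)(1-\eta/4) \ge 1+\eta$, hypothesis (\ref{Eq: hypothesis}) gives
 \[
  (4-\eta)\Uinf \ge (1+\eta)\log_2 x + 3b \ge (1+\eta)\,\frac{\ln x + b}{\ln 2}.
 \]
 That is, $\psi t_0 \le \ln 2/(1+\eta)$. Let $S$ be a cluster and $u \in S$. By (\ref{Eq: retention}),
 \[
  H_{t_0}\one_S(u) \ge \tfrac12 + 2\delta .
 \]
 In the first case, $t_0 = T$ and (C3) follows.

 In the second case, $N/x \le \Upsilon$.
 We apply (\ref{Eq: pointwise}) to $f = (I-\Pi)\one_S$ and use Lemma \ref{Lemm: indicator}:
 \[
  \|(H_{t_0}-K_{t_0})\one_S\|_\infty \le C_0e^{-b/p}(N/x)^{1/p}\,C_1\Upsilon^{-1/p} \le \delta/4 .
 \]
 Also $\lambda_{k+1}T \le (4/\eta)\ln\Upsilon + b$.
 Hence Lemma \ref{Lemm: slow} gives $\|K_T-K_{t_0}\|_\infty \le \delta/4$ when $C$ is large.
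 Together with $\|H_T-K_T\|_\infty \le \delta/4$, these bounds give
 \[
  H_T\one_S(u) \ge H_{t_0}\one_S(u) - 3\delta/4 \ge \tfrac12+\delta .
 \]
 Thus (C3) holds, and Proposition \ref{Prop: recovery} completes the proof.
\end{proof}

\begin{remark}
 An algorithm that may consult the edges can use $H_T$ in place of $K_T$ in Step 3.
 The proof of Proposition \ref{Prop: recovery} then applies with $T = \ln(16/\delta)/\lambda_{k+1}$,
 and (\ref{Eq: retention}) shows that a constant nodewise gap suffices.
 The logarithm in our threshold is thus the price of working from the embedding alone.
\end{remark}

\section{A Lower Bound for All Grouping Algorithms} \label{Sec: lower}

We prove Theorem \ref{Theo: lower}.
The graph has two main clusters, each made of a large core and a tail that widens geometrically toward the core.
Every node of a tail sends a fraction $\psi$ of its weight to the core of the \emph{other} cluster.
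A walk from the tip of a tail needs time about $\frac14(1-\theta)\ln n/\lambda_{k+1}$ to reach its own core.
We tune $\psi$ so that about half of these walks are diverted on the way, and the two tips receive the same embedding.

\subsection{Construction}

Fix constants $q > 1$ and $a \ge 1$ such that
\begin{equation} \label{Eq: choice of q}
 \frac{\tanh(\frac14\ln q)}{(1+2/a)\ln q} > \frac14 - \eta,
 \qquad \mbox{and put} \qquad
 \lambda_* = \frac{(1-q^{-1/2})^2}{4(1+2/a)} .
\end{equation}
The inequality holds when $q$ is close to $1$ and $a$ is large.
Let $m_l = \lceil aq^l\rceil$ and $c_l = aq^l/4$ for $0 \le l < M$, where $M$ is the largest integer with
\[
 m := m_0 + \cdots + m_{M-1} \le n^{1-\theta}/\ln n .
\]
Then $M = (1-\theta-o(1))\ln n/\ln q$.
Let $n' = (n-k+2)/2 \ge n/4$ and $m_M = n' - m$, so that $m/m_M = o(1)$.

The clusters $S_3, \ldots, S_k$ are single nodes, each with a loop of weight $1$.
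Each of $S_1$ and $S_2$ has $n'$ nodes, arranged in levels $0, \ldots, M$ of sizes $m_0, \ldots, m_M$.
Level $M$ is the core, and the other levels form the tail.
For a parameter $0 < \psi \le \frac12$, we assign weights as follows.
\begin{itemize}
 \item Levels $l$ and $l+1$ of the same cluster are joined by total weight $c_l$, spread evenly over the pairs of nodes.
 \item Level $l < M$ of each cluster is joined to the core of the other by total weight $\psi m_l$, spread evenly.
 \item Each core node has a loop of weight $1-\lambda_*$.
 \item Within each level, one common weight is added to all pairs, loops included, so that every degree becomes $1$.
\end{itemize}
The last step is possible for large $n$.
Indeed, before it a tail node has degree at most $\frac12+\psi$, and a core node has degree at most $1-\lambda_*+m/m_M$.

A tail node sends weight $\psi$ out of its cluster, and a core node sends less.
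So $\psi$ agrees with the parameter defined in Section \ref{Sec: preliminaries}, and
\begin{equation} \label{Eq: phi of example}
 \phi = \phi(S_1) = \phi(S_2) = 2\psi m/n' \le 8\psi\, n^{-\theta}/\ln n .
\end{equation}

\subsection{The Spectrum}

A function of mean zero supported on one level is an eigenvector.
Its eigenvalue is $\lambda_*$ if the level is a core, and $1$ otherwise.
The orthogonal complement of these eigenvectors is the invariant space $\mathcal{V}$ of functions that are constant on each level of each cluster.

\begin{lemm} \label{Lemm: Hardy}
 The restriction of $L$ to $\mathcal{V}$ has at most $k$ eigenvalues in $[0,\lambda_*]$.
\end{lemm}
\begin{proof}
 The functions in $\mathcal{V}$ that vanish on both cores and on $S_3, \ldots, S_k$ form a subspace of codimension $k$.
 Let $y_0, \ldots, y_M$ be the values of such a function on the levels of one cluster, so that $y_M = 0$.
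 Put $z_l = q^{l/2}y_l$. By the triangle inequality in $\ell_2$,
 \[
  \sum_{l<M}c_l(y_l-y_{l+1})^2 = \frac a4\sum_{l<M}\bigl(z_l - q^{-1/2}z_{l+1}\bigr)^2
  \ge \frac a4\,(1-q^{-1/2})^2\sum_{l<M}z_l^2 .
 \]
 On the other hand, $\sum_{l<M}m_ly_l^2 \le (a+1)\sum_{l<M}z_l^2$.
 Hence the Rayleigh quotient exceeds $\lambda_*$ on the subspace, and the min-max principle applies.
\end{proof}

\begin{lemm} \label{Lemm: tuning}
 There is a value
 \[
  0 < \psi \le (1+o(1))\,\frac{(1-1/q)\ln 2}{4M}
 \]
 for which $L$ has an eigenvector in $\mathcal{V}$, with eigenvalue in $(0,\psi)$, that vanishes on level $0$ of both clusters.
\end{lemm}
\begin{proof}
 For $\beta > 0$, define $g_0, \ldots, g_M$ by $g_M = 1$ and
 \begin{equation} \label{Eq: flux}
  c_l(g_{l+1}-g_l) = \beta\sum_{j\le l}m_jg_j \qquad (0 \le l < M).
 \end{equation}
 The sequence is positive and increasing.
 The ratio $g_M/g_0$ is a nonconstant polynomial in $\beta$ with nonnegative coefficients and constant term $1$.
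 So $x := g_0$ decreases continuously from $1$ to $0$ as $\beta$ increases. Put
 \[
  y_l = \frac{g_l-x}{1-x} \in [0,1], \qquad
  \psi = \frac{\beta x}{1-x}, \qquad
  \nu = \psi-\beta = \frac{\beta(2x-1)}{1-x}.
 \]
 Let $f$ equal $y_l$ on level $l$ of $S_1$, equal $-y_l$ on level $l$ of $S_2$, and vanish elsewhere. Note that $y_0 = 0$.

 On level $l < M$ of $S_1$, taking differences in (\ref{Eq: flux}) gives
 \[
  Lf = -\frac{\beta g_l}{1-x} + \psi(y_l+1) = -\beta y_l - \psi + \psi(y_l+1) = \nu y_l .
 \]
 On the core of $S_1$, the equation $Lf = \nu f$ reads
 \[
  c_{M-1}(1-y_{M-1}) + \psi\sum_{l<M}m_l(1+y_l) = \nu m_M .
 \]
 By (\ref{Eq: flux}), this is equivalent to
 \begin{equation} \label{Eq: core}
  \sum_{l<M}m_l\bigl(g_l + x(1+y_l)\bigr) = (2x-1)m_M .
 \end{equation}
 The left side lies in $(0,3m]$. The right side is $0$ at $x = \frac12$ and is $4m$ at $x = \frac12+2m/m_M$.
 By continuity, (\ref{Eq: core}) holds for some $\beta$ with $\frac12 < x < \frac12+2m/m_M$.
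 We fix this $\beta$. Then $0 < \nu < \psi = (1+o(1))\beta$, and the equations on $S_2$ hold by symmetry.

 It remains to bound $\beta$. Let $s = 4\beta/(1-1/q)$ and $J = \lfloor\sqrt{M}\rfloor$.
 We have $aq^j \le m_j \le 2aq^j$ and $\frac12 \le g_j \le 1$ for $j < M$. So (\ref{Eq: flux}) gives
 \[
  g_{l+1}-g_l \le 2s \quad (0 \le l < M),
  \qquad
  g_{l+1}-g_l \ge s(1-q^{-J})\,g_{l-J} \quad (J \le l < M).
 \]
 Summing the second inequality shows that $s = O(1/M)$.
 The first one then gives $g_{l-J} = (1-o(1))\,g_{l+1}$, uniformly in $l$. Hence
 \[
  \ln 2 \ge \ln\frac{g_M}{g_0} \ge \sum_{l=J}^{M-1}\frac{g_{l+1}-g_l}{g_{l+1}} \ge (1-o(1))\,sM .
 \]
 This is the stated bound on $\psi$. In particular, $\psi \le \frac12$ for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: lower}}

Take $\psi$ from Lemma \ref{Lemm: tuning}. For large $n$, we have $\psi < \lambda_*$.
The graph has $k-1$ connected components.
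Their indicators and the eigenvector of Lemma \ref{Lemm: tuning} exhaust the $k$ eigenvalues allowed by Lemma \ref{Lemm: Hardy}.
The next eigenvalue is $\lambda_{k+1} = \lambda_*$.
Its eigenspace has dimension $2(m_M-1)$ and consists of functions supported on the cores.
In total, these are the bottom $n-2m$ eigenvectors.
Let $u$ and $v$ be nodes in level $0$ of $S_1$ and $S_2$, respectively.
Each of these eigenvectors takes the same value at $u$ and $v$, which proves (b).

Since $(1-q^{-1/2})^2/(1-1/q) = \tanh(\frac14\ln q)$, we have
\[
 \Uinf = \frac{\lambda_*}{\psi} \ge (1-o(1))\,\frac{\tanh(\frac14\ln q)}{(1+2/a)\ln q}\,(1-\theta)\log_2 n .
\]
By (\ref{Eq: choice of q}), this gives the stated bound on $\Uinf$.
By (\ref{Eq: phi of example}), $\Upsilon \ge n^\theta$ for large $n$.
Proposition \ref{Prop: optimal} shows that $\Gamma$ is optimal and that every optimal partition contains $S_1$ and $S_2$.
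This proves (a).

Finally, exchange the names of $u$ and $v$.
The degrees, the eigenvalues and the bottom $n-2m$ eigenvectors are unchanged,
so a spectral clustering algorithm receives the same input.
Every optimal partition of the new graph contains $S_1\triangle\{u,v\}$.
This set meets $S_1$ and differs from it, so no partition is optimal for both graphs.
The algorithm therefore fails on one of them with probability at least $\frac12$. \qed

\begin{remark}
 The loops are inessential.
 Replace each node $u$ by two copies joined with weight $w(u,u)$,
 and join the copies of distinct nodes $u,v$ with weight $w(u,v)/2$.
 The old eigenpairs and both gaps are preserved, and the new eigenvalues are at least $1$.
 We obtain a loopless regular graph on $2n$ nodes in which two separated nodes agree on almost half of the eigenvectors.
\end{remark}

\begin{remark}
 The constant $4$ in (\ref{Eq: pointwise}) cannot be replaced by a larger one, for any choice of $p$ and $C_0$.
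 Otherwise, (\ref{Eq: retention}) and Proposition \ref{Prop: recovery}, with a smaller $T$,
 would recover the partitions of Theorem \ref{Theo: lower} for $\theta = 0$ and small $\eta$.
\end{remark}

\section{Connection with Separable NMFs} \label{Sec: nmf}

A set of points in $\Real^k$ has a separable factorization if every point is a nonnegative combination of $k$ of the points.
In \cite{Miz18}, each embedded node is compared with a point that has just one nonzero coefficient.
A node lying between two clusters is far from all such points, and a very large gap is needed to exclude it.
Separability, however, allows mixed coefficients, and the random walk supplies them.

The idea that the slow eigenvectors of a Markov chain form a simplex is due to
Deuflhard and Weber \cite{Deu05} and to Gaveau and Schulman \cite{Gav06}.
Kitaev \cite{Kit24} proved a related dimension-free factorization for almost idempotent channels.
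Part (a) below derives the simplex from conductance alone.
For part (b), recall that the origin-centered minimum-volume enclosing ellipsoid of the embedding is $\{z : z^\trans Xz \le 1\}$,
where $X \succ 0$ maximizes $\det X$ subject to $F(u)^\trans XF(u) \le 1$ for all $u$.
A node is \emph{active} if its constraint is tight.
This is the ellipsoid of \cite{Miz14, Miz18}, applied to $F(u)$ instead of $\sqrt{\pi_u}\,F(u)$.

\begin{theo} \label{Theo: nmf}
 There is an absolute constant $c > 0$ with the following property.
 Let $0 < \xi \le c$, and let $\Gamma$ satisfy $\Upsilon \ge \xi^{-1}\ln(N/\xi)$.
 Put $t = \ln(N/\xi)/\lambda_{k+1}$, and let $h(u)$ be the probability vector with entries $h_i(u) = H_t\one_{S_i}(u)$.
 \begin{enumerate}[{\normalfont (a)}]
  \item There are nodes $u_i \in S_i$ such that $F(u_1), \ldots, F(u_k)$ form a basis of $\Real^k$ and every node $u$ satisfies
        \[
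         F(u) = \sum_{i=1}^k x_i(u)F(u_i) \quad \mbox{with} \quad |x(u)-h(u)|_1 \le 5\xi .
        \]
  \item Suppose also that $\xi \le c/\sqrt{k}$.
        Then the relation $F(u)^\trans XF(v) > \frac12$ divides the active nodes into exactly $k$ classes.
        For any choice of one node from each class, suitably ordered, the expansion in (a) holds with $O(\xi)$ in place of $5\xi$.
        If each node is labeled by its largest coefficient,
        then at least a fraction $1-3\xi$ of the volume of every $S_i$ receives the label $i$.
 \end{enumerate}
\end{theo}

\begin{proof}
 All implied constants are absolute.
 For a matrix, $|\cdot|_1$ denotes the induced norm, that is, the largest $\ell_1$ norm of a column.

 (a) Let $\chi_i(u) = K_t\one_{S_i}(u)$. The vector $\chi(u)$ is a fixed linear function of $F(u)$.
 Applying (\ref{Eq: elementary}) to the functions $\sum_i\pm\one_{S_i}$ gives $|\chi(u)-h(u)|_1 \le \xi$.
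 By (\ref{Eq: heat energy}), the mean of $1-h_i$ on $S_i$ is at most $t\phi \le \xi$.
 Choose $u_i \in S_i$ with $h_i(u_i) \ge 1-\xi$, and let $B_0 = [\chi(u_1), \ldots, \chi(u_k)]$.
 Then $|B_0-I|_1 \le 3\xi$, so $B_0$ is invertible.
 Hence the $F(u_i)$ form a basis, and $x(u) = B_0^{-1}\chi(u)$. Finally,
 \[
  |x(u)-\chi(u)|_1 \le \frac{3\xi(1+\xi)}{1-3\xi} \le 4\xi .
 \]

 (b) The ellipsoid commutes with invertible linear maps, so we work with the points $x(u)$.
 Put $\zeta = 5\xi$.
 By (a), $|x(u)|_1 \le 1+\zeta$, every coordinate is at least $-\zeta$, and $x(u_i) = e_i$.
 Let $V_i = \{u : x_i(u) \ge 1-4\zeta\}$.
 These sets are disjoint, and $|x(u)-e_i|_1 \le 9\zeta$ on $V_i$.

 For the moment, let $X$ define the smallest ellipsoid for the nodes of $V_1\cup\cdots\cup V_k$ only.
 The Karush--Kuhn--Tucker conditions give weights $\omega_u \ge 0$, supported on its active nodes, such that
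 \[
  X^{-1} = \sum_u\omega_u\,x(u)x(u)^\trans \quad \mbox{and} \quad \sum_u\omega_u = k .
 \]
 Let $\Omega_i$ be the total weight of $V_i$.
 Let $b_i$ be the weighted mean of $x(u)$ on $V_i$, with $b_i = e_i$ if $\Omega_i = 0$.
 Put $B = [b_1, \ldots, b_k]$ and $Y = B^\trans XB$. Then $|B-I|_1 \le 9\zeta$.
 For $u \in V_i$, write $B^{-1}x(u) = e_i + r_u$.
 The vectors $r_u$ have length $O(\zeta)$, and their weighted sum over each $V_i$ is zero. Therefore
 \[
  Y^{-1} = \mathrm{diag}(\Omega_1, \ldots, \Omega_k) + \sum_u\omega_ur_ur_u^\trans .
 \]
 The last matrix is positive semidefinite and has trace $O(k\zeta^2) \le \frac1{10}$.
 By convexity, $Y_{ii} \le 1$, so $(Y^{-1})_{ii} \ge 1$ and $\Omega_i \ge \frac9{10}$.
 In particular, every $V_i$ contains an active node.
 It also follows that $Y$ is within $\frac{1}{10}(\frac{10}{9})^2 < \frac18$ of a diagonal matrix in the spectral norm.

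 Since $X_{ii} \le 1$, all entries of $X$ lie in $[-1,1]$, and hence $|X_{ij}-Y_{ij}| = O(\zeta)$.
 Thus $|X_{ij}| \le \frac14$ for $i \ne j$.
 If $u$ lies in no $V_i$, then every coordinate of $x = x(u)$ has absolute value at most $1-4\zeta$, and
 \[
  x^\trans Xx \le \tfrac12\bigl(|x|^2 + |x|_1^2\bigr) \le \tfrac12(1+\zeta)(2-3\zeta) < 1 .
 \]
 So this ellipsoid is also the smallest one for all the nodes, and every active node lies in some $V_i$.

 For active nodes $u$ and $v$, the number $x(u)^\trans Xx(v)$ is $1-O(\zeta)$ if they lie in the same $V_i$.
 Otherwise it is at most $\frac14+O(\zeta)$. This identifies the $k$ classes.
 A choice of one node from each class gives a basis matrix within $9\zeta$ of $I$ in $|\cdot|_1$,
 so the coefficients change by $O(\zeta)$.
 Every node with $h_i(u) \ge \frac23$ then receives the label $i$.
 By Markov's inequality, such nodes make up at least a fraction $1-3\xi$ of the volume of $S_i$.
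\end{proof}

Since $k \le N$, part (b) applies as soon as $\Upsilon \ge C\sqrt{k}\ln N$ for an absolute constant $C$.
For approximate recovery alone, Sinop's algorithm \cite{Sin16} needs a smaller gap.
The additional content of Theorem \ref{Theo: nmf} is the description of every node,
and the fact that a single ellipsoid finds the representatives far below the range treated in \cite{Miz18}.

\section{Discussion and Future Research}

Theorems \ref{Theo: upper} and \ref{Theo: lower} locate the point at which a spectral embedding stops determining an optimal partition.
Both are worst-case statements.
The additive constant in (\ref{Eq: hypothesis}) that our proof gives is large, and we have not tested HEAT on data.
The following questions remain open.

\begin{itemize}
 \item Our lower bound tunes one real weight to make two embedded nodes coincide.
       We do not know whether the same threshold holds for unweighted graphs
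       when the algorithm may read the eigenvectors to unlimited precision.

 \item HEAT uses the eigenvalues to rescale the coordinates of the embedding.
       It would be useful to know the exact threshold for $k$-means on the standard embedding.

 \item We have not proved that the gap $\sqrt{k}\log N$ in Theorem \ref{Theo: nmf} is necessary for the ellipsoid.
       The same question arises for the successive projection algorithm and for pivoted QR grouping \cite{Dam19}.
\end{itemize}

\appendix
\section*{Appendix \quad Proof of Proposition \ref{Prop: optimal}}

Split $\EC = \EC_{\rm in} + \EC_{\rm out}$ according to whether an edge lies inside a cluster or joins two clusters.
We have $\EC_{\rm out}(f) \le 2\psi\|f\|_2^2$.
So the $(k+1)$th eigenvalue of $\EC_{\rm in}$ is at least $\lambda_{k+1}-2\psi > 0$.
Since $\EC_{\rm in}$ vanishes on the range of $Q$, it follows that
\[
 \EC_{\rm in}(f) \ge (\lambda_{k+1}-2\psi)\|f-Qf\|_2^2 .
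\]

For $A \subset V$, let $\hat{A}$ be the union of the clusters $S_j$ with $\pi(A\cap S_j) > \frac12\pi(S_j)$,
and put $\Delta = \pi(A\triangle\hat{A})$. Then $\|\one_A-Q\one_A\|_2^2 \ge \Delta/2$.
An edge that is cut by $\hat{A}$ but not by $A$ joins two clusters and has an endpoint in $A\triangle\hat{A}$.
Hence $\EC_{\rm out}(\one_A) \ge \EC(\one_{\hat{A}}) - \psi\Delta$.
For $0 \le x \le \psi$, these bounds and $\pi(A) \le \pi(\hat{A})+\Delta$ give
\[
 \EC(\one_A) - x\,\pi(A) \ge \EC(\one_{\hat{A}}) - x\,\pi(\hat{A}) + \bigl(\tfrac12\lambda_{k+1}-3\psi\bigr)\Delta .
\]
The coefficient of $\Delta$ is positive because $\Uinf > 6$.
Thus, if $A$ is nonempty and $\phi(A) \le x$, then $\hat{A}$ is nonempty and $\phi(\hat{A}) \le x$.
The last inequality is strict unless $A = \hat{A}$.

Let $\{A_1, \ldots, A_k\}$ be an optimal partition, and put $x = \max_i\phi(A_i) \le \phi \le \psi$.
The sets $\hat{A}_1, \ldots, \hat{A}_k$ are disjoint nonempty unions of clusters.
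After renumbering, $\hat{A}_i = S_i$. Therefore $\phi \le x$, and $\Gamma$ is optimal.
If $\phi(S_i) = \phi = x$, then $A_i = S_i$. \qed

\end{document}
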